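# Iris: The Sample–Communication Tradeoff of Federated Filter Pruning in a Gaussian Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated learning (FL) with structured pruning promises that a device with little data can obtain a personalized subnetwork while exchanging little more than that subnetwork. We determine when this is possible in a Gaussian multi-index model. A base network has $m$ filters of $g$ weights each, acting on disjoint input channels. Every device holds $n$ samples whose labels depend, possibly through a deep network, on its own $s$ filters. Each of these filters has influence and label correlation of order $1/\sqrt s$. For any fixed accuracy and $s\ln(em/s)\lesssim n\lesssim sg$, we prove that the optimal number of bits per device is

$$\Theta(sg)+\Theta\!\left(\frac{msg}{n}\right)e^{-\Theta(n^2/(s^2g))}.$$

The lower bound holds for every interactive protocol and every number of devices. A polynomial-time protocol, Iris, attains it with polynomially many devices. Consequently, when $m/s\gg\sqrt g$, communication of the order of the subnetwork size requires about $s\sqrt g$ samples per device. Up to logarithms, this is the geometric mean of the samples needed to train alone and those needed with unlimited communication. If the filter responses are i.i.d. given the label and sign-symmetric between the classes, the threshold is sharp and we find its constant. The main tool bounds the interactive communication needed to check a parameter against data, in any smooth model with a subgaussian score.

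## CCS CONCEPTS

• **Theory of computation** → **Communication complexity**; • **Computing methodologies** → **Machine learning**.

## KEYWORDS

Federated learning, Personalization, Structured pruning, Communication lower bounds

## 1 INTRODUCTION

Mobile devices join federated learning [17] because their own data are too scarce to train a good model. Their tasks differ, so they need different models, and their links are slow, so they can exchange few bits. Hermes [14] addresses these constraints together. Each device prunes a common base network to a structured subnetwork and exchanges that subnetwork. The server averages each filter over the devices that kept it.

This design contains a circularity. A device saves communication only after it knows which filters it needs. With few samples, it may be unable to tell until it has seen the trained filters. We ask how much data a device must hold to avoid this circularity, and how many bits it must pay if it holds less.

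**Status Quo and Limitations.** Convergence analyses of masked training [14, 21, 24] do not bound the data needed to find the right mask. Statistical analyses of personalization [6, 19] do not determine how many bits it takes. Lower bounds for distributed estimation [1, 3, 4] concern a common parameter, whose cost can be spread over many devices. The cost of finding a personal mask cannot be spread in this way.

**Challenges and Our Solutions.** A lower bound must cover all protocols, including those that send sketches, gradients or raw data over many rounds. This raises two challenges. (i) The labels depend nonlinearly on the filters, so the interactive inequality for correlated Gaussians [10] does not apply. (ii) A device can screen filters by itself, and the filters that survive screening are determined by rare events.

For the first challenge, we combine a transport inequality with an interpolation on the sphere. Checking one filter against local data then costs $\Omega(sg/n)$ bits. For the second, we compute the optimal exponent of local screening by a truncated second moment. A direct-sum argument shows that the two factors multiply.

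**Main Results.** The following hold for the model of §2 under Assumptions 1–2, at fixed accuracy, when $m/s\to\infty$ and $\ln(m/s)=o(g)$.

- The tradeoff in the abstract is achievable and necessary (Theorems 1 and 3).
- The number of samples needed for $O(sg)$ bits per device is (Corollary 1)
$$n^*=\Theta\Big(\min\Big\{m,\ s\sqrt{g\ln\big(e+\tfrac{m}{s\sqrt g}\big)}\Big\}\Big).$$
- In the class-conditional model of §5.1 with $m\gg s\sqrt g$, holding $\beta n^*$ samples with $\beta<1$ multiplies the cost by $(m/(s\sqrt g))^{1-\beta^2+o(1)}$.
- For $s\sqrt{g\ln(m/s)}\lesssim n\lesssim sg$, local pruning followed by overlap averaging uses the optimal order of both bits and devices (Theorem 4).

**Summary of Contributions.** To our knowledge, these are the first matching bounds on the interactive communication needed to find a personalized subnetwork from limited data. They identify a regime where the template of Hermes is optimal, and a regime where no protocol can achieve its goal.

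## 2 BACKGROUND AND MOTIVATION

### 2.1 Personalized Subnetworks

An input $x=(x_1,\dots,x_m)$ has $m$ channels $x_j\in\mathbb R^g$. The unknown base filters $W=(w_1,\dots,w_m)$ are unit vectors in $\mathbb R^g$. Each of $N$ devices independently has a hidden *mask* $S=(j_1,\dots,j_s)$, a uniformly random tuple of distinct channels, where $s\le m/2$. We call these channels *active*.

Each device holds $n$ independent samples, generated as follows. Draw $(h,y)\in\mathbb R^s\times\{\pm1\}$ from a fixed law and set

$$x_{j_a}=h_aw_{j_a}+\xi_a\quad(a\le s),\qquad x_j\sim\mathcal N(0,I_g)\quad(j\notin S).$$

Here $\xi_a$ is standard Gaussian on $w_{j_a}^\perp$, and the Gaussian vectors are independent of each other and of $(h,y)$. The label thus depends on the input only through the responses $h_a=\langle w_{j_a},x_{j_a}\rangle$.

The device wants its subnetwork $\theta=(\mathbf 1\{j\in S\}\,w_j)_{j\le m}$. Proposition 1 relates this goal to prediction.

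### 2.2 Communication Model

Each device has a two-way link to a server. Protocols may use any number of rounds, public and private coins, and unlimited computation. As usual, the past bits on a link and the public coins determine who speaks next on it and when it closes. A broadcast is charged to every receiver.

The *error* of a protocol is $\mathbb E\|\hat\theta-\theta\|^2/s$, where $\hat\theta$ is a device's output. Its *cost* is the expected number of bits on a device's link, counting both directions. Both quantities are averaged over devices and maximized over $W$. The output $0$ has error $1$.

For $\varepsilon\in(0,1)$, let $C_\varepsilon(n)$ be the infimum of the cost over all $N$ and all protocols with error at most $\varepsilon$.

### 2.3 The Selection Bottleneck

A rough calculation explains the tradeoff. An active channel carries signal energy about $n/s$. A device that knows $w_j$ compares this signal with noise of order $1$. A device that does not know $w_j$ must compare it with the fluctuation of a $g$-dimensional noise energy, which is of order $\sqrt g$. When $1\ll n/s\ll\sqrt g$, a device can therefore recognize a useful filter but cannot tell which one to request.

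## 3 DESIGN OF IRIS

### 3.1 Overview

The server first estimates the base filters by averaging. Each device then discards the channels that its own data rule out. For each remaining channel, the server sends increasingly accurate sketches of the filter, until the device rejects it or downloads it.

**Notations.** Let $\ell=n/s$ and $\lambda=n\min_a(\mathbb E[yh_a])^2$. From its samples $(x_i,y_i)$, a device computes

$$z_j=n^{-1/2}\sum_{i=1}^n y_ix_{ij}\in\mathbb R^g .$$

The protocol has a small constant $\delta$ and a large constant $t_0$.

### 3.2 Overlap Averaging

To *upload* channel $j$, a device sends $z_j$ with its coordinates rounded to neighboring integers, randomly and without bias. For each device, the server averages the uploads of channel $j$ from the *other* devices and normalizes the result to a unit vector $\hat w_j$. If there is no upload or the average is zero, $\hat w_j$ is a fixed unit vector.

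### 3.3 Progressive Pruning

To *$\delta$-quantize* a unit vector in $\mathbb R^d$, round its coordinates to multiples of $\delta/\sqrt d$ and normalize. This takes $O(d/\delta)$ bits and moves the vector by at most $\delta$.

For $\rho\le1/4$, the *$\rho$-sketch* of $\hat w_j$ is formed as follows. Split the coordinates evenly into $\lfloor1/(16\rho^2)\rfloor$ groups. Keep the group of largest norm, which has norm at least $4\rho$, normalize it and $1$-quantize it. The result is a unit vector $v$ with

$$\langle v,\hat w_j\rangle\ge2\rho,\qquad\text{described by } O(\rho^2g+\ln(1/\rho))\text{ bits}.\tag{1}$$

Put $t_i=2^it_0$ and $\rho_i=4t_i/\sqrt\lambda$. Let $I$ be the largest index with $\rho_I\le1/4$.

**Algorithm 1: Iris.**

1. Each device uploads one channel, chosen uniformly by public coins. The server forms the estimates $\hat w_j$.
2. Each device reports its *candidates*, the channels with $g+\lambda-t_0\sqrt g\le\|z_j\|^2\le4g$.
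3. For each candidate and $i=0,\dots,I$, the server sends the $\rho_i$-sketch $v_i$ of $\hat w_j$. The device answers with one bit, and prunes the channel as soon as $\langle z_j,v_i\rangle<t_i$.
4. For each surviving channel, the device downloads the $\delta$-quantized $\hat w_j$ and uses it as $\hat\theta_j$. All other blocks of $\hat\theta$ are zero.

With enough data, a simpler variant suffices. In **Prune-then-Average**, a device computes $z_j$ separately on two disjoint sets of $n'=\lfloor n/2\rfloor$ samples. It keeps channel $j$ if the first copy satisfies $\|z_j\|^2\ge g+\lambda'/2$, where $\lambda'=\lambda n'/n$. For each kept channel, it uploads the second copy and downloads the $\delta$-quantized $\hat w_j$. This is a one-round instance of the template of Hermes.

## 4 THEORETICAL ANALYSIS

### 4.1 Notations and Terminologies

Let $\gamma_d$ be the standard Gaussian measure on $\mathbb R^d$. We assume that no filter dominates the label and that every active filter is correlated with it.

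**Assumption 1.** *The pair $(h,y)$ has a positive density $q$ with respect to $\gamma_s\otimes\mathrm{Unif}\{\pm1\}$, and $\ln q$ is $(L/\sqrt s)$-Lipschitz in each coordinate $h_a$.*

**Assumption 2.** *For some $\kappa>0$ and every $a$, $\mathbb E[yh_a]\ge\kappa/\sqrt s$.*

The letters $c$ and $K$ denote small and large positive constants that may change from line to line. Unless stated otherwise, they and all implicit constants depend only on $L,\kappa,\varepsilon$. Write $h_{-a}$ for the responses other than $h_a$, and define

$$\Lambda=n\max_a\mathbb E\big[(\mathbb E[h_a\mid y,h_{-a}])^2\big],\qquad \Delta=1+\frac{\ell}{\sqrt g}+\frac{\ell^3}{g^2}.$$

Jensen's inequality and (5) below give $\kappa^2\ell\le\lambda\le\Lambda\le L^2\ell$. The term $\Delta$ is bounded for $\ell\le\sqrt g$, and is $o(\ell^2/g)$ for $\sqrt g\ll\ell\ll g$.

A function $\Phi(w,X)$ with values in $[0,1]$ has *complexity at most $\tau$* if it is a finite sum

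$$\Phi(w,X)=\sum_\pi A_\pi(w)B_\pi(X),\qquad A_\pi,B_\pi\ge0,\qquad\sum_\pi\sup A_\pi\cdot\sup B_\pi\le e^\tau .$$

Once the public coins are fixed, the acceptance probability of a $\tau$-bit protocol has this form, with $\pi$ ranging over accepting transcripts.

### 4.2 Tradeoff Analysis

**Theorem 1 (Achievability).** *Let Assumptions 1–2 hold, with $K\ln(em/s)\le\ell\le cg$ and $N\ge Kgm^3/s^2$. For suitable $\delta$ and $t_0$, Iris has error at most $\varepsilon$ and cost at most*

$$Ksg+\frac{mg}{\ell}\exp\Big(-\frac{\lambda^2}{4g}+K\Delta\Big).\tag{2}$$

*Proof.* See Appendix A. □

The converse rests on a statement about general statistical models. Let $\{P_u\}$ be indexed by the unit sphere of $\mathbb R^g$, $g\ge2$, with positive, jointly measurable densities $p_u$. Call the family *smooth* if $u\mapsto p_u(X)$ is Lipschitz for each $X$ and, at each $u$, is differentiable for almost every $X$. Its *score* $\sigma_u(X)\in u^\perp$ is the spherical gradient of $\ln p_u(X)$.

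**Theorem 2 (Cost of checking a parameter).** *Let $\{P_u\}$ be smooth. Suppose that under each $P_u$ the score is centered and*

$$P_u\big(|\langle e,\sigma_u(X)\rangle|>t\big)\le2e^{-t^2/(2J)}\quad\text{for all unit vectors } e\perp u \text{ and all } t\ge0 .$$

*Let $w,w'$ be independent uniform unit vectors, and draw $X\sim P_w$ and $X'\sim P_{w'}$. If $\Phi$ has complexity at most $\tau$, where $\tau\ge1$, then*

$$\big|\mathbb E\Phi(w,X)-\mathbb E\Phi(w,X')\big|\le K\sqrt{J\tau/g}\tag{3}$$

*for a universal constant $K$.*

*Proof.* See Appendix B. □

**Remark 1.** A server and a device therefore need $\Omega(g/J)$ bits to test whether the server's parameter generated the device's data. This holds for any number of rounds, and the data need not be Gaussian.

**Theorem 3 (Converse).** *Let Assumption 1 hold and $1\le\ell\le cg$. Then*

$$C_\varepsilon(n)\ge csg+\frac{mg}{\ell}\exp\Big(-\frac{\Lambda^2}{4g}-K\Delta\Big).\tag{4}$$

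*The bound holds even if the server is given $W$.*

*Proof.* See Appendix C. □

For $\ell\le cg$, the term $K\Delta$ is at most $\lambda^2/(8g)$ plus a constant. Hence (2) and (4) give the formula in the abstract. They also locate the point at which the cost falls to the size of the subnetwork.

**Corollary 1 (Critical sample size).** *Let Assumptions 1–2 hold with $L,\kappa,\varepsilon$ fixed. Let $R=m/s\to\infty$ and $\ln R=o(g)$. Fix a sufficiently large constant $K_*$, and let $n^*$ be the least $n$ with $C_\varepsilon(n)\le K_*sg$.*

*(a) With constants that also depend on $K_*$,*
$$n^*=\Theta\Big(\min\Big\{m,\ s\sqrt{g\ln(e+R/\sqrt g)}\Big\}\Big).$$

*(b) Suppose also that $\lambda=\Lambda=\mu^2\ell$ and $R/\sqrt g\to\infty$. Then*
$$n^*=(2+o(1))\,\frac{s}{\mu^2}\sqrt{g\ln(R/\sqrt g)} .$$
*If $n/n^*\to\beta\in(0,1)$, then $C_\varepsilon(n)=sg\,(R/\sqrt g)^{1-\beta^2+o(1)}$.*

*Proof.* See Appendix E. □

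**Remark 2.** For $K\ln(eR)\le\ell\le\sqrt g$, samples and bits obey the product law $n\,C_\varepsilon(n)=\Theta(s\cdot mg)$. Since Theorem 3 gives the server $W$, no number of other devices can lower this cost. The same lower bound applies to a new device that personalizes a pretrained model.

**Theorem 4 (Number of devices).** *Let Assumptions 1–2 hold.*

*(a) If $K\sqrt{g\ln(em/s)}\le\ell\le cg$ and $N\ge Kmg/n$, then Prune-then-Average has error at most $\varepsilon$ and cost at most $Ksg$.*

*(b) Every protocol, whatever its cost, has error at least*
$$1-L^2\Big(\frac{n}{sg}+\frac{(N-1)n}{mg}\Big).$$
*If $m/s\ge K$, error at most $\varepsilon$ also requires $n\ge cs\ln(m/s)$.*

*Proof.* See Appendix D. □

**Remark 3.** In the range of part (a), the cost is optimal by Theorem 3 and the number of devices is optimal by part (b), both up to constants. Part (b) also shows that, for large $m/s$, the lower limit on $\ell$ in Theorem 1 has the right order.

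## 5 EVALUATIONS

The comparisons in this section are analytic. We report no experiments.

### 5.1 Models

**Model #1: Deep classifier.** Let $x$ be standard Gaussian and $\mathbb E[y\mid x]=\tanh F(h)$. Since $|\partial_a\ln q|\le2|\partial_aF|$, Assumption 1 holds for a network $F$ of any depth with $|\partial_aF|\le L/(2\sqrt s)$. By Gaussian integration by parts, Assumption 2 reads $\mathbb E[(1-\tanh^2F)\,\partial_aF]\ge\kappa/\sqrt s$. Both hold, for example, for

$$F(h)=H\Big(s^{-1/2}\sum_a\big(\mathrm{ReLU}(h_a)-(2\pi)^{-1/2}\big)\Big),$$

where $H$ is a fixed network whose slopes lie between two positive constants.

**Proposition 1.** *In Model #1, let Assumptions 1–2 hold and let $F$ be known and symmetric in its arguments. Write $f(x)=\mathbb E[y\mid x]$. Without communication, a device can convert*

- *any predictor $\hat f$ into $\hat\theta$ with $\|\hat\theta-\theta\|^2/s\le\kappa^{-2}\|\hat f-f\|_{L^2}^2$, and*
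- *any $\hat\theta$ into an $s$-filter network $\hat f$ with $\|\hat f-f\|_{L^2}^2\le16L^2\|\hat\theta-\theta\|^2/s$.*

*Proof.* See Appendix E. □

In this setting the tradeoff therefore also governs prediction at any fixed excess squared risk in $(0,\kappa^2)$. The lower bound applies to predictors of any architecture.

**Model #2: Class-conditional model.** Let $y$ be uniform. Given $y$, let the variables $yh_a$ be i.i.d. with density $r$ relative to $\gamma_1$ and mean $\mu/\sqrt s$, where $\mu\ge\kappa$ and $\ln r$ is $(L/\sqrt s)$-Lipschitz. The Bayes classifier is the sign of $\sum_a\ln\big(r(h_a)/r(-h_a)\big)$, which is a filter-pruned two-layer network. Here $\lambda=\Lambda=\mu^2\ell$, so Corollary 1(b) applies. The group-sparse Gaussian mixture is a special case.

### 5.2 Local Data vs. Communication Cost

**Table 1: Consequences of §4 for $m/s=g\to\infty$ and fixed accuracy.**

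| Setting | Samples per device | Bits per device |
|---|---|---|
| Standalone training | $\Omega(sg)$ | $0$ |
| Communication of subnetwork size | $\Theta(s\sqrt{g\ln g})$ | $\Theta(sg)$ |
| Slightly less data | $\Theta(s\sqrt g)$ | $\Theta(sg^{3/2})$ |
| Least possible data | $\Theta(s\ln g)$ | $\Theta(sg^2/\ln g)$ |

The base network has $sg^2$ weights in this example. Between the second and third rows, a factor $\sqrt{\ln g}$ in data changes the cost by a factor $\sqrt g$.

## 6 DISCUSSION

**Generality of the results.** The tradeoff assumes disjoint channels, Gaussian nuisance directions, uniformly random masks and fixed accuracy. It does not cover filters that share a receptive field, or the pruning of inner layers. The selection cost matters when $m/s$ is large. For bounded $m/s$, the whole base network already takes only $O(sg)$ bits. Theorem 4 concerns pruning and overlap averaging with a one-round estimator, and is not an analysis of the SGD procedure in Hermes.

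**Remaining gaps.** For deep classifiers, $\lambda$ and $\Lambda$ can differ by a constant factor, so we obtain $n^*$ only up to constants. Below the range of Theorem 4(a), we do not claim that Iris uses the fewest possible devices.

## 7 RELATED WORK

**Personalization for FL.** LotteryFL [15] and Hermes [14] personalize by data-dependent pruning, and we take overlap averaging from them. Masked training has been analyzed as an optimization method [21, 24]. Statistical rates are known for models with shared and sparse personal components [6, 19]. Selecting groups by their energy at the scale $\sqrt{g\ln m}$ is classical [11, 13], as is the truncated second-moment method. Corollary 1 determines how far interaction with an informed server can improve on such local selection. Step 3 of Iris follows the idea of sequential thresholding [16].

**Communication Lower Bounds.** Bounds for estimating a common parameter include [1, 3, 4]. The subgaussian score condition comes from Barnes, Han and Özgür [3]. In those problems no party holds the parameter. In Theorem 2 the server holds it and may use it to steer the conversation.

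The closest results are the Gap-Hamming bound of Chakrabarti and Regev [5] and the interactive data-processing inequality of Hadar, Liu, Polyanskiy and Shayevitz [10]. The latter gives the analogue of (3) for protocols on correlated Gaussian or binary vectors. Related correlation tests are studied in [7, 20]. Theorem 2 extends this type of bound to nonlinear models. It also covers truncated protocols, which our direct sum needs.

For protocols on the Boolean cube, the analogue of Lemma 2 is the level-one bound of Girish, Sinha, Tal and Wu [9]. Our notion of complexity is related to the relaxed partition bound [12], and dividing information among coordinates follows [2]. Lemma 1 is a non-sharp relative of the symmetrized transport and reverse hypercontractive inequalities in [8, 18], and we include a direct proof.

## 8 CONCLUSION

In a Gaussian model with disjoint filters, we determined how local data trade against communication in personalized pruning. Below a critical sample size, selecting a subnetwork costs more than transmitting it, for every protocol and every number of devices. For large base networks this critical size is about $s\sqrt g$. Extending the tradeoff to shared receptive fields and inner layers remains open.

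## A PROOF OF THEOREM 1

We first record five facts that are used throughout the appendices.

**One response.** Let $r$ be the conditional density of $h_a$ given $(y,h_{-a})$, relative to $\gamma_1$. Then $\ln r$ is $(L/\sqrt s)$-Lipschitz. Gaussian concentration and $\int\ln r\,d\gamma_1\le0$ give $\int r^2d\gamma_1\le e^{2L^2}$. Integration by parts, Cauchy–Schwarz, the Poincaré inequality and the logarithmic Sobolev inequality give, respectively,

$$\Big|\int t\,r\,d\gamma_1\Big|\le\frac{L}{\sqrt s},\quad\int t^2r\,d\gamma_1\le K,\quad\int(r-1)^2d\gamma_1\le\frac Ks,\quad\int r\ln r\,d\gamma_1\le\frac{L^2}{2s}.\tag{5}$$

**The statistics.** Condition on the mask. If $j$ is inactive, then $z_j\sim\mathcal N(0,I_g)$. If $j$ is active, then $z_j=\zeta w_j+\xi$, where $\xi$ is standard Gaussian on $w_j^\perp$. By (5), $\mathbb E\zeta\in[\sqrt\lambda,L\sqrt\ell]$ and $\operatorname{Var}\zeta\le K$. For $t_0$ large and $K\le\ell\le cg$, Chebyshev's inequality shows that with probability at least $1-\delta$,

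$$\zeta\ge\sqrt\lambda/2\quad\text{and}\quad g+\lambda-t_0\sqrt g\le\|z_j\|^2\le4g.\tag{6}$$

**The sphere.** A coordinate $t$ of a uniform unit vector in $\mathbb R^g$ is symmetric, and its even moments are at most those of $\mathcal N(0,1/g)$. Expanding $\cosh(\omega t)e^{\omega' t^2}$ in powers of $t$ gives

$$\mathbb Ee^{\omega t+\omega' t^2}\le(1-2\omega'/g)^{-1/2}\exp\frac{\omega^2}{2(g-2\omega')}\qquad(0\le\omega'<g/2).\tag{7}$$

**Coding.** An integer $k$ can be written in $O(1+|k|)$ bits. An upload therefore takes $O(g+\mathbb E\|z_j\|^2)=O(g)$ bits in expectation. A $k$-subset of the channels takes $O(\ln m+k\ln(em/k))$ bits. The function $k\ln(em/k)$ is increasing, concave and subadditive on $[0,m]$.

**Averaging.** Let $U_1,\dots,U_{N-1}$ be i.i.d. with mean $bw$, where $b>0$ and $\|w\|=1$. Normalizing a vector at most doubles its distance to $w$. So their normalized sum $\hat w$ satisfies

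$$\mathbb E\|\hat w-w\|^2\le\frac{4\,\mathbb E\|U_1\|^2}{(N-1)b^2}.\tag{8}$$

*Proof of Theorem 1.* Choose $\delta$ small in terms of $\varepsilon$, then $t_0$ large, and then the constants in the hypotheses.

*The server's estimates.* Let $U$ be a device's upload for channel $j$, or $0$ if it uploads another channel. Its mean is $bw_j$ with $b\ge s\sqrt\lambda/m^2$, and $\mathbb E\|U\|^2=O(g/m)$. By (8), $\mathbb E\|\hat w_j-w_j\|^2=O(gm^3/(Ns^2\lambda))$. Hence, with probability at least $1-\delta$,

$$\|\hat w_j-w_j\|\le\min\{\delta,\rho_0\}.\tag{9}$$

The estimates used for a device are independent of its own mask and data.

*Active channels.* Suppose (6) and (9) hold. Then the channel is a candidate, and (1) gives $\langle v_i,w_j\rangle\ge\rho_i$. So $\langle z_j,v_i\rangle\ge2t_i+\langle\xi,v_i\rangle$. The probability that $\langle\xi,v_i\rangle<-t_i$ for some $i$ is at most $\sum_ie^{-t_i^2/2}\le\delta$. Thus $\|\hat\theta_j-w_j\|\le2\delta$ with probability at least $1-3\delta$. The sketches of one channel take $O(g+\ln^2\lambda)=O(g)$ bits in total.

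*Inactive channels.* Apply the Chernoff bound for $\chi^2_g$ with parameter $\lambda/(2g)\le1/4$. An inactive channel is a candidate with probability at most

$$\alpha=\min\big\{1,\ e^{-\lambda^2/(4g)+K\Delta}\big\}.$$

Given that it is a candidate, $z_j$ has uniform direction and norm at most $2\sqrt g$. By (7), it passes test $i$ with conditional probability at most $e^{-t_i^2/8}$. Its conditional expected cost in Step 3 is therefore

$$O\Big(\frac g\lambda+\ln\lambda\Big)\Big(1+\sum_{i\ge1}4^ie^{-t_{i-1}^2/8}\Big)=O\Big(\frac g\lambda+\ln\lambda\Big).$$

Since $t_I>\sqrt\lambda/32$, it survives with probability at most $e^{-\lambda/8192}\le\delta s/m$.

*Totals.* Each block contributes at most $4$ to $\|\hat\theta-\theta\|^2$, so the error is $O(\delta)\le\varepsilon$. Steps 1 and 4 and the sketches of active channels cost $O(sg)$. Step 2 costs $O\big(s\ln(em/s)+\alpha m\ln(e/\alpha)\big)$, where $\ln(em/s)\le g$ and $\ln(1/\alpha)\le\lambda^2/g$. Since $\ln\lambda\le\lambda\le g$, the total is

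$$O(sg)+O\Big(\alpha m\,\frac g\lambda\Big(1+\frac{\lambda^2}g\Big)\Big).$$

Finally $1+\lambda^2/g\le e^{K\Delta}$ and $\lambda\ge\kappa^2\ell$, which gives (2). □

## B PROOF OF THEOREM 2

We use two known results. For a probability density $f$ relative to $\gamma_d$, write $\operatorname{Ent}f=\int f\ln f\,d\gamma_d$.

- **Talagrand [22].** There is a coupling of $G\sim\gamma_d$ and $Y\sim f\gamma_d$ with $\mathbb E\|Y-G\|^2\le2\operatorname{Ent}f$.
- **van Handel [23, Corollary 1.2].** Let $V\in\mathbb R^d$ be centered, with $\mathbb P(|\langle e,V\rangle|>t)\le2e^{-t^2/2}$ for all unit $e$ and all $t\ge0$. Then $V$ can be coupled with $G\sim\gamma_d$ so that $V=K_0\,\mathbb E[G\mid V]$, where $K_0$ is universal.

**Lemma 1.** *Let $f,f'$ be bounded probability densities relative to $\gamma_d$, with means $b,b'$. Let $G,G'$ be jointly Gaussian standard vectors with $\mathbb E[G'\mid G]=\rho G$, where $0<\rho<1$. Then*

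$$\ln\mathbb E[f(G)f'(G')]\ge\frac{\rho\langle b,b'\rangle-2\rho^2(\operatorname{Ent}f+\operatorname{Ent}f')}{1-\rho^2}.$$

*Proof.* The density $k$ of $(G,G')$ relative to $\gamma_d\otimes\gamma_d$ satisfies

$$\ln k(x,x')=-\frac d2\ln(1-\rho^2)+\frac{2\rho\langle x,x'\rangle-\rho^2(\|x\|^2+\|x'\|^2)}{2(1-\rho^2)}.$$

Attach $Y\sim f\gamma_d$ to $G$ and $Y'\sim f'\gamma_d$ to $G'$ by Talagrand's couplings, so that $Y-G-G'-Y'$ is a Markov chain. The quantity $\mathbb E[f(G)f'(G')]$ is the integral of $k$ against the product of the laws of $Y$ and $Y'$. The Gibbs variational inequality therefore gives

$$\ln\mathbb E[f(G)f'(G')]\ge\mathbb E\ln k(Y,Y')-I(Y;Y').$$

By data processing, $I(Y;Y')\le I(G;G')=-\frac d2\ln(1-\rho^2)$. This cancels the first term of $\ln k$.

Put $U=Y-G$ and $U'=Y'-G'$. Their means are $b$ and $b'$. Write $\nu^2=\mathbb E\|U\|^2$ and $\nu'^2=\mathbb E\|U'\|^2$. By the Markov property,

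$$\mathbb E\langle Y,Y'\rangle=\rho\big(d+\mathbb E\langle U,G\rangle+\mathbb E\langle U',G'\rangle\big)+\mathbb E\langle U,U'\rangle .$$

Expanding $\mathbb E[U\mid G]$ and $\mathbb E[U'\mid G']$ in Hermite polynomials gives $\mathbb E\langle U,U'\rangle\ge\langle b,b'\rangle-\rho\nu\nu'$. Also $\mathbb E\|Y\|^2=d+2\mathbb E\langle U,G\rangle+\nu^2$, and likewise for $Y'$. Hence

$$\mathbb E\big[2\rho\langle Y,Y'\rangle-\rho^2(\|Y\|^2+\|Y'\|^2)\big]\ge2\rho\langle b,b'\rangle-\rho^2(\nu+\nu')^2 .$$

The lemma follows from $(\nu+\nu')^2\le4(\operatorname{Ent}f+\operatorname{Ent}f')$. □

**Lemma 2.** *Let $G,G'\sim\gamma_d$ be independent, and let $\Phi$ have complexity at most $\tau$, where $\tau\ge1$. Then $|\mathbb E[\Phi(G,G')\langle G,G'\rangle]|\le4\sqrt\tau$.*

*Proof.* Let $p_\pi=\mathbb EA_\pi\cdot\mathbb EB_\pi$, and discard the terms with $p_\pi=0$. Let $f_\pi=A_\pi/\mathbb EA_\pi$ and $f'_\pi=B_\pi/\mathbb EB_\pi$, with means $b_\pi$ and $b'_\pi$. The expectation to be bounded equals $\sum_\pi p_\pi\langle b_\pi,b'_\pi\rangle$.

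Put $E_\pi=\operatorname{Ent}f_\pi+\operatorname{Ent}f'_\pi$ and $M_\pi=\sup A_\pi\cdot\sup B_\pi$. Then

$$E_\pi\le\ln(M_\pi/p_\pi)\le\tau+e^{-\tau}M_\pi/p_\pi .$$

Since $\sum p_\pi\le1$, we get $\sum p_\pi E_\pi\le\tau+1\le2\tau$.

Now average $\Phi\le1$ over a $\rho$-correlated Gaussian pair. Lemma 1 and $e^x\ge x$ give

$$1\ge\sum_\pi p_\pi\,\frac{\rho\langle b_\pi,b'_\pi\rangle-2\rho^2E_\pi}{1-\rho^2}.$$

So $\sum p_\pi\langle b_\pi,b'_\pi\rangle\le1/\rho+4\rho\tau$, which equals $4\sqrt\tau$ at $\rho=1/(2\sqrt\tau)$. Replacing $\Phi(x,x')$ by $\Phi(x,-x')$ gives the other sign. □

*Proof of Theorem 2.* Let $(w,e)$ be a uniform orthonormal pair. For $\phi\in[0,\pi]$ put

$$u=w\cos\phi+e\sin\phi,\qquad v=-w\sin\phi+e\cos\phi .$$

Let $\Psi(\phi)=\mathbb E\Phi(w,X)$, where now $X\sim P_u$. The first expectation in (3) is $\Psi(0)$. The second is an average of $\Psi(\phi)$ over the angle between $w$ and $w'$.

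Since $du/d\phi=v$, smoothness and Fubini's theorem show that $\Psi$ is absolutely continuous and that, almost everywhere,

$$\Psi'(\phi)=\mathbb E\big[\Phi(u\cos\phi-v\sin\phi,\,X)\,\langle v,\sigma_u(X)\rangle\big].\tag{10}$$

The pair $(u,v)$ is again a uniform orthonormal pair. Condition on $u$. Then $v$ is uniform on the unit sphere of $u^\perp$ and is independent of $X$.

Write $v=G/\|G\|$ with $G$ standard Gaussian on $u^\perp$. Then $\mathbb E[G\mid v]=c_gv$, where $c_g=\mathbb E\|G\|\ge\sqrt g/2$. By van Handel's result, we can couple $X$ with a standard Gaussian $G'$ on $u^\perp$ so that $\sigma_u(X)=K_0\sqrt J\,\mathbb E[G'\mid X]$. Take $(X,G')$ independent of $G$. The conditional expectation in (10) then equals

$$\frac{K_0\sqrt J}{c_g}\,\mathbb E\big[\tilde\Phi(G,G')\langle G,G'\rangle\big],$$

where

$$\tilde\Phi(G,G')=\sum_\pi A_\pi\Big(u\cos\phi-\frac{G}{\|G\|}\sin\phi\Big)\,\mathbb E[B_\pi(X)\mid G'].$$

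The function $\tilde\Phi$ takes values in $[0,1]$ and has complexity at most $\tau$. Lemma 2 gives $|\Psi'(\phi)|\le8K_0\sqrt{J\tau/g}$. Integrating over $\phi$ proves (3). □

## C PROOF OF THEOREM 3

We first state a lemma that limits local screening, and prove it after the theorem.

Let $r_1,\dots,r_n$ be probability densities relative to $\gamma_1$ whose logarithms are $(L/\sqrt s)$-Lipschitz. Let $Q$ be the standard Gaussian law of $X=(x_1,\dots,x_n)\in(\mathbb R^g)^n$. Define $P_u$ by

$$p_u(X)=\frac{dP_u}{dQ}(X)=\prod_{i=1}^nr_i(\langle u,x_i\rangle),\tag{11}$$

and let $\bar P$ be its average over uniform $u$. Put $\mu_i=\int t\,r_i\,d\gamma_1$ and $\Gamma=\sum_i\mu_i^2\le L^2\ell$.

**Lemma 3.** *Let $\delta\in(0,1)$ and $1\le\ell\le cg$, where the constants may depend on $\delta$. Every measurable $\psi$ with values in $[0,1]$ satisfies*

$$\mathbb E_{\bar P}\psi\le\delta+\big(e^{\Gamma^2/(4g)+K\Delta}\,\mathbb E_Q\psi\big)^{1/2}.$$

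The family (11) is smooth. Its score is $\sum_i(\ln r_i)'(\langle u,x_i\rangle)\,x_i^\perp$, where $x_i^\perp$ is the projection of $x_i$ on $u^\perp$. Given the values $\langle u,x_i\rangle$, the score is a centered isotropic Gaussian on $u^\perp$ with variance at most $L^2\ell$ in each direction. So Theorem 2 applies with $J=L^2\ell$.

*Proof of Theorem 3.*

**Step 1: Reduction to two parties.** Take a protocol with error at most $\varepsilon$ and cost $C$. Draw the filters independently and uniformly, and give them to the server. Choose one device uniformly with public coins. The server simulates all other devices with private coins.

If the conversation with the chosen device is about to exceed $T=2C/(1-\varepsilon)$ bits, stop it and output $0$. Also project the output onto the ball of radius $\sqrt s$, which contains $\theta$. By Markov's inequality, the resulting two-party protocol has error at most $\varepsilon'=(1+\varepsilon)/2<1$. Its transcript $\Pi$ has at most $T$ bits on every input.

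Choose $\vartheta\in(0,1)$ with $\eta:=1-\varepsilon'/(1-\vartheta)^2>0$, and let $D=\{j:\|\hat\theta_j\|\ge\vartheta\}$. An active channel outside $D$ contributes at least $(1-\vartheta)^2$ to the squared error. Hence

$$|D|\le s/\vartheta^2,\qquad\mathbb E|D\cap S|\ge\eta s.\tag{12}$$

**Step 2: The cost of the subnetwork itself.** Let $Z$ be the device's data. Given $W$, $S$ and the label, one input has relative entropy at most $L^2/2$ with respect to $\gamma_{mg}$, by the logarithmic Sobolev inequality. The labels are independent of $(W,S)$. So

$$I(W,S;Z)\le nL^2/2.\tag{13}$$

By (7) and the Gibbs variational inequality, any observation $V$ satisfies $\mathbb E\|\mathbb E[w_j\mid V]\|^2\le2I(w_j;V)/g$. An estimate computed from $V$ and independent coins therefore obeys

$$\mathbb E\|\hat\theta_j-w_j\|^2\ge1-2I(w_j;V)/g.\tag{14}$$

Apply this with $V=(Z,\Pi)$, conditionally on $S$ and the public coins. The filters are independent, so $\sum_jI(w_j;V)\le I(W;V)\le nL^2/2+T$. Thus $\varepsilon'\ge1-(nL^2+2T)/(sg)$. Since $\ell\le cg$, this gives

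$$T\ge csg.\tag{15}$$

**Step 3: Isolating one active channel.** By (12), there is a position $a$ with $\mathbb P(j_a\in D)\ge\eta$. Put $\delta=\eta/4$.

Let $\Omega$ consist of the public coins, the labels, the indices $j_b$ for $b\ne a$, and the filters and data of those $s-1$ channels. Condition on $\Omega$, and let $\mathcal U$ be the set of remaining channels, so that $|\mathcal U|\ge m/2$. Then $j_a$ is uniform on $\mathcal U$, and the filters in $\mathcal U$ are independent and uniform.

Let $r_i$ be the conditional density of the $a$-th response of sample $i$, given that sample's label and other responses. These densities are determined by $\Omega$ and define a family (11). Write $X_j$ for the data in channel $j$. We compare three laws of $(w_j,X_j)_{j\in\mathcal U}$:

- Under $\mathbf Q$, all the $X_j$ have law $Q$, independently of each other and of the filters.
- Under $\mathbf P_j$, the only change is that $X_j\sim P_{w_j}$. This is the true law given $j_a=j$.
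- Under $\bar{\mathbf P}_j$, the only change is that $X_j\sim\bar P$, still independently of $w_j$.

As a function of $\Omega$, the quantity $\Gamma$ is a sum of $n$ i.i.d. terms in $[0,L^2/s]$. Its mean is at most $\Lambda$ and its variance is at most $L^4\ell$. So $\Gamma\le\Lambda+K\sqrt\ell$ with probability at least $1-\delta$. On this event, since $\ell^{3/2}/g\le\ell/\sqrt g$,

$$\Gamma^2/(4g)\le\Lambda^2/(4g)+K\Delta.\tag{16}$$

Fix such an $\Omega$.

**Step 4: Truncating the protocol.** Fix $j\in\mathcal U$. Under all three laws, the other filters and data in $\mathcal U$ are mutually independent, are independent of $(w_j,X_j)$, and have the same distribution. We may treat them as private coins of the two parties. The rectangle property of protocols then gives

$$\mathbb P(\Pi=\pi\mid w_j,X_j)=A_\pi(w_j)B_\pi(X_j),$$

$$\mathbb P(\Pi=\pi,\ j\notin D\mid w_j,X_j)=A_\pi(w_j)B^-_\pi(X_j),$$

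with $0\le B^-_\pi\le B_\pi$. The second identity holds because the device computes $D$.

Let $\bar A_\pi$ and $\bar B_\pi$ be the means of $A_\pi$ and $B_\pi$ under $\mathbf Q$. For $\tau=c_1g/\ell$, define

$$\Phi_j(w,X)=\sum_\pi A_\pi(w)\,\mathbf 1\{A_\pi(w)\le e^\tau\bar A_\pi\}\cdot B^-_\pi(X)\,\mathbf 1\{B_\pi(X)\le e^\tau\bar B_\pi\}.$$

Since $\sum_\pi\bar A_\pi\bar B_\pi=1$, this function has complexity at most $2\tau$. Choose $c_1$ so small that the bound of Theorem 2 for $\Phi_j$ is at most $\delta$. Then choose $c$ so small that $\ell\le cg$ implies $\tau\ge2$.

Put $\beta_j=\mathbb E_{\mathbf Q}[1-\Phi_j]$. Apply Theorem 2, and then Lemma 3 with $\psi(X)=1-\mathbb E_w\Phi_j(w,X)$. Together with (16), this gives

$$\mathbf P_j(j\in D)\le\mathbb E_{\mathbf P_j}[1-\Phi_j]\le\delta+\mathbb E_{\bar{\mathbf P}_j}[1-\Phi_j]\le2\delta+\big(\beta_j\,e^{\Lambda^2/(4g)+K\Delta}\big)^{1/2}.\tag{17}$$

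**Step 5: Few channels are truncated.** Under $\mathbf Q$, the density of $(\Pi,w_j)$ relative to the product of its marginals is $f=A_\pi(w_j)/\bar A_\pi$. The function $f\ln f-f+1$ is nonnegative, and it is at least $(\tau-1)f$ when $f>e^\tau$. Integrating it gives

$$\mathbf Q\big(A_\Pi(w_j)>e^\tau\bar A_\Pi\big)\le\frac{I_{\mathbf Q}(\Pi;w_j)}{\tau-1}.$$

The same bound holds for $B_\Pi$ and $X_j$. By independence under $\mathbf Q$, each of $\sum_jI_{\mathbf Q}(\Pi;w_j)$ and $\sum_jI_{\mathbf Q}(\Pi;X_j)$ is at most the entropy of $\Pi$, and hence at most $T$. Adding the events $j\in D$ and using (12),

$$\sum_{j\in\mathcal U}\beta_j\le\frac{4T}{\tau}+\frac s{\vartheta^2}.$$

Average (17) over $j\in\mathcal U$ using Jensen's inequality, and then average over $\Omega$. We obtain

$$4\delta\le\mathbb P(j_a\in D)\le3\delta+\Big(\frac2m\Big(\frac{4T}\tau+\frac s{\vartheta^2}\Big)e^{\Lambda^2/(4g)+K\Delta}\Big)^{1/2}.$$

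Therefore

$$T+K\,\frac{sg}\ell\ge c\,\frac{mg}\ell\,e^{-\Lambda^2/(4g)-K\Delta}.$$

By (15) and $\ell\ge1$, the left side is at most $KT$. Combine this with (15), recall that $T=2C/(1-\varepsilon)$, and absorb constants using $\Delta\ge1$. This proves (4). □

*Proof of Lemma 3.* Let $z=\Gamma^{-1/2}\sum_i\mu_ix_i$, or $z=x_1$ if $\Gamma=0$. Under $Q$, $z$ is standard Gaussian. Under $P_u$, the variable $\langle z,u\rangle$ has mean $\sqrt\Gamma$ and variance at most $K$ by (5), and the projection of $z$ on $u^\perp$ is standard Gaussian. So for a large constant $K_1$, the event

$$\mathcal G_u=\big\{\langle z,u\rangle^2\ge\Gamma-K_1\sqrt g,\ \ \|z\|^2\le g+\Gamma+K_1\sqrt g\big\}$$

has $P_u$-probability at least $1-\delta$. Put $\tilde p=\mathbb E_u[p_u\mathbf 1_{\mathcal G_u}]$. By Cauchy–Schwarz,

$$\mathbb E_{\bar P}\psi\le\delta+(\mathbb E_Q\tilde p^2\cdot\mathbb E_Q\psi)^{1/2}.$$

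It remains to bound $\mathbb E_Q\tilde p^2$.

Fix unit vectors $u,u'$ with $t=\langle u,u'\rangle\in(-1,1)$. Let $\hat r_{ik}$ be the orthonormal Hermite coefficients of $r_i$, so that $\hat r_{i0}=1$ and $\hat r_{i1}=\mu_i$. By (5),

$$\mathbb E_Q[p_up_{u'}]=\prod_i\Big(1+\sum_{k\ge1}\hat r_{ik}^2t^k\Big)\le\exp(\Gamma t+K\ell t^2).\tag{18}$$

Split $z=z_\parallel+z_\perp$ along the span of $u,u'$ and its orthogonal complement. On $\mathcal G_u\cap\mathcal G_{u'}$,

$$\|z_\parallel\|^2\ge\frac{\langle z,u\rangle^2+\langle z,u'\rangle^2}{1+|t|}\ge2\Gamma(1-|t|)-2K_1\sqrt g,$$

and hence

$$\|z_\perp\|^2\le g-\Gamma+2\Gamma|t|+3K_1\sqrt g.\tag{19}$$

Under $Q$, the variable $\|z_\perp\|^2$ is $\chi^2_{g-2}$ and is independent of $p_up_{u'}$. For $\omega\ge0$, the Chernoff bound gives $\mathbb P(\chi^2_d\le x)\le e^{\omega(x-d)+\omega^2d}$. Take $\omega=\Gamma/(2g)$ and use $2\omega\Gamma|t|\le\omega^2\Gamma+\Gamma t^2$. Then (19) has probability at most $\exp(-\Gamma^2/(4g)+\Gamma t^2+K\Delta)$.

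Multiply this by (18), and average over independent uniform $u,u'$. By (7) and $\ell\le cg$,

$$\mathbb E_Q\tilde p^2\le e^{-\Gamma^2/(4g)+K\Delta}\;\mathbb E\,e^{\Gamma t+K\ell t^2}\le e^{-\Gamma^2/(4g)+\Gamma^2/(2g)+K\Delta}=e^{\Gamma^2/(4g)+K\Delta}.\qquad\square$$

## D PROOF OF THEOREM 4

*Proof.* (a) We have $\lambda'\ge\lambda/3$, so we may assume $2t_0\sqrt g\le\lambda'\le g$. By (6) for $n'$ samples, an active channel is kept with probability at least $1-\delta$. By the $\chi^2$ tail bound, an inactive channel is kept with probability at most $e^{-\lambda'^2/(32g)}\le\delta s/m$. So a device keeps at most $2s$ channels in expectation. The hypothesis implies $\ln(em/s)\le g$, so naming, uploading and downloading these channels costs $O(sg)$.

Let $U$ be a device's upload for channel $j$, or $0$ if it pruned $j$. Given the mask, the two sets of samples are independent, and inactive uploads have mean zero. Hence $\mathbb EU=bw_j$ with $b\ge s\sqrt{\lambda'}/(2m)$, and $\mathbb E\|U\|^2=O(gs/m)$. By (8), $\mathbb E\|\hat w_j-w_j\|^2=O(mg/(Nn))$.

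Missed channels, falsely kept channels and quantization add $O(\delta)$ to the error. The total is at most $\varepsilon$ for small $\delta$ and $N\ge Kmg/n$.

(b) Draw the filters independently and uniformly, condition on all masks, and let $V$ be all the data. The labels and the channels other than $j$ are independent of $w_j$. By the last bound in (5), each sample in which $j$ is active adds at most $L^2/(2s)$ to $I(w_j;V)$. If $j$ is active for a given device, the expected number of such samples is $n(1+(N-1)s/m)$. The first claim now follows from (14).

For the second claim, choose a device uniformly and form $D$ as in (12), with no cap on communication. Given $W$, the other devices' data are independent of $(S,Z)$. So $I(S;D)\le I(S;Z\mid W)\le nL^2/2$ by (13).

For a fixed set $D$, Hoeffding's comparison with sampling with replacement gives $\mathbb Ee^{t|D\cap S|}\le(1+|D|e^t/m)^s$. This is at most $e^s$ when $e^t=\vartheta^2m/s>1$. The Gibbs variational inequality and (12) now give

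$$\eta s\ln(\vartheta^2m/s)\le nL^2/2+s .$$

For $m/s\ge K$, this yields $n\ge cs\ln(m/s)$. □

## E PROOFS OF COROLLARY 1 AND PROPOSITION 1

*Proof of Corollary 1.* (a) Let $\ell_0=\min\{R,\sqrt{g\ln(e+R/\sqrt g)}\}$. The hypotheses give $\ln(eR)=o(\ell_0)$ and $\ell_0=o(g)$. So Theorem 1 applies at $\ell=\lceil K_1\ell_0\rceil$ for any fixed $K_1\ge1$, and

$$C_\varepsilon(n)\le Ksg\Big(1+\frac R\ell\,e^{-c\ell^2/g}\Big).$$

For $K_1$ large, the last term in parentheses is at most $1$, whichever expression attains the minimum in $\ell_0$. Thus $n^*=O(s\ell_0)$.

Conversely, suppose $C_\varepsilon(n)\le K_*sg$. The function $C_\varepsilon$ is nonincreasing, and Theorem 3 gives $C_\varepsilon(s)\ge cmg$. Since $R\to\infty$, we must have $\ell\ge1$. If $\ell>cg$, then $\ell\ge\ell_0$ and we are done.

Otherwise, Theorem 3 gives $R/\ell\le Ke^{K\ell^2/g}$. If $\ell\le\sqrt g$, this implies $\ell\ge cR$. If $\ell>\sqrt g$, it implies $e+R/\sqrt g\le e^{K\ell^2/g}$. In both cases $\ell\ge c\ell_0$.

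(b) Fix $\beta>0$, and let $\lambda=\Lambda=(2\beta+o(1))\sqrt{g\ln(R/\sqrt g)}$. Theorems 1 and 3 both apply. Moreover, $\Delta$ and $\ln(\ell/\sqrt g)$ are $o(\ln(R/\sqrt g))$. So the second terms of (2) and (4) both equal

$$sg\,(R/\sqrt g)^{1-\beta^2+o(1)}.$$

After division by $sg$, this tends to $0$ for $\beta>1$ and to infinity for $\beta<1$. Both claims follow from the monotonicity of $C_\varepsilon$. □

*Proof of Proposition 1.* By symmetry, $b=\mathbb E[yh_a]\ge\kappa/\sqrt s$ does not depend on $a$, and $\mathbb E[f(x)x]=b\theta$. Given $\hat f$, put $\hat\theta=\mathbb E_x[\hat f(x)x]/b$. Bessel's inequality gives the first claim.

Given $\hat\theta$, let $\theta'$ be a nearest vector with exactly $s$ nonzero blocks, all of unit norm. Then $\|\theta'-\theta\|\le2\|\hat\theta-\theta\|$. Let $\hat f=\tanh F(h')$, where $h'$ lists the responses of $\theta'$.

Since $F$ is symmetric, we may order $h'$ so that the channels common to $\theta$ and $\theta'$ occupy the same positions. The pairs $(h_a,h'_a)$ are then independent Gaussian pairs. Their correlations $\rho_a$ satisfy $\sum_a2(1-\rho_a)=\|\theta'-\theta\|^2$.

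For nonnegative integers $k_a$ we have $1-\prod_a\rho_a^{k_a}\le\sum_ak_a(1-\rho_a)$. Applying this to the Hermite expansion of $\tanh F$ gives

$$\|\hat f-f\|_{L^2}^2\le\sum_a2(1-\rho_a)\,\mathbb E(\partial_a\tanh F)^2 .$$

Finally, $\tanh F=q(\cdot,1)-1$ and $q\le2$, so $|\partial_a\tanh F|\le2L/\sqrt s$. The right side is therefore at most $4L^2\|\theta'-\theta\|^2/s\le16L^2\|\hat\theta-\theta\|^2/s$. □
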